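# Sparse spanning with second-order stochastic dominance: greedy guarantees without restricted strong convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a forward selection algorithm that picks one set of assets for all risk-averse investors at once. With $p$ assets and $T$ independent observations, its worst-case utility loss after $r$ steps exceeds that of the best set of $q$ assets by $O(\sqrt{q/r}+\sqrt{\ln p/T})$ in expectation. Two moments suffice, and the sampling error still vanishes under $\beta$-mixing at any rate if $\ln p=o(T)$. This removes the restricted strong convexity, density and $\ln p=o(\sqrt T)$ conditions from the recovery theorem of Arvanitis, Scaillet and Topaloglou (2024), whose statement we also correct. The sampling term is minimax optimal. The sparsity term is optimal for a stronger benchmark, against which the bound also holds. The algorithm runs in polynomial time for $r=q\ln T$. Under Gap-ETH, the dependence of its cost on the accuracy is optimal up to a logarithm in the exponent.

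**Keywords and phrases**: stochastic dominance, spanning, greedy algorithm, oracle inequality, minimax rate.

**JEL Classification:** C13, C14, C44, C61, D81, G11.

## 1 Introduction

A few dozen stocks remove most diversifiable variance (Evans and Archer (1968)). Investors who care about the whole return distribution may, however, disagree on which stocks to hold. Second-order stochastic dominance (SSD) spanning, introduced by Arvanitis et al. (2019), asks that one set of assets serve all of them. Can a greedy search find such a set from data? How many more assets than the best set does it need? How large may the asset universe be?

Arvanitis, Scaillet and Topaloglou (2024), henceforth AST, address these questions with the Forward Stepwise Selection (FSS) algorithm analyzed by Elenberg et al. (2018). Their main recovery result, Theorem 2, states that $q\ln T$ steps consistently estimate the best $q$-sparse lower partial moment at every threshold, and thereby the diversification loss. It assumes returns bounded below, more than two moments, geometric mixing, a continuous density, restricted strong convexity (RSC), and $\ln p=o(\sqrt T)$.

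That statement needs two corrections, which we establish by counterexample. First, a search that selects more than $q$ assets can beat the $q$-sparse optimum, so the guarantee has to be one-sided. Second, optimizing threshold by threshold lets the assets change with the investor. The resulting loss can be zero when no proper subset of assets spans.

Our first contribution is a guarantee for the spanning loss $\Delta(S)$ of a single set $S$. Let $\Delta_q$ be the smallest loss attainable with $q$ assets. For $r\ge16q$, our algorithm selects a set $S_r$ of at most $r$ assets with

$$
\mathbb E\big(\Delta(S_r)-\Delta_q\big)_+\le C\sigma\left(\sqrt{q/r}+\rho\right).\tag{1}
$$

Here $C$ is an absolute constant, $\sigma^2$ bounds the second moments, and $\rho=\sqrt{\ln(2p)/T}$ for independent observations. Under $\beta$-mixing, $\rho\to0$ whenever $\ln p=o(T)$. No other condition of AST is needed, and $q$ may grow with $T$.

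For a single objective, greedy rates without strong convexity are classical (Clarkson (2010), Shalev-Shwartz, Srebro and Zhang (2010)). We borrow the one-step argument from that literature and the use of smoothing from the latter paper. With $N$ objectives, covering arguments inflate the selected set by a factor $\ln N$ (Krause et al. (2008), Xue et al. (2026)). The closest result is Lemma 3.3 of Blum, Har-Peled and Raichel (2016), which approximates $N$ Euclidean targets to additional error $\varepsilon$ with $O(q\varepsilon^{-2}\ln N)$ points. Concave utilities have metric entropy of order $\varepsilon^{-1/2}$ (Bronshtein (1976)), so that route would give $q\varepsilon^{-5/2}$ assets.

We obtain $q\varepsilon^{-2}$, with no charge for the number of utilities, by applying FSS to a soft maximum of their losses. Such potentials are familiar (Young (1995), Xu, Zhang and Nguyen (2026)). The idea that small marginal gains offset a large number of objectives appears in submodular optimization (Chekuri, Vondrák and Zenklusen (2010), Udwani (2018)). Our objectives need not be submodular.

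Our second contribution is a set of lower bounds on the sample size, the number of assets and the running time. They show in particular that $\ln p=o(T)$ is necessary. Under a standard complexity hypothesis, they also rule out a fast, uniformly consistent estimator of the $q$-sparse optimum.

Sections 2 and 3 define the losses and give the counterexamples. Section 4 contains the algorithm and the main theorem, Section 5 treats computation, and Section 6 concludes. All proofs are in the Appendix.

## 2 Background on Second-Order Stochastic Dominance

Let $X=(X^{(1)},\dots,X^{(p)})$, $p\ge2$, be a vector of returns. Both $p$ and the law of $X$ may change with the sample size. Portfolios lie in the unit simplex $\Lambda\subset\mathbb R^p$. For nonempty $S\subset[p]:=\{1,\dots,p\}$, let $\Lambda_S$ consist of the portfolios supported on $S$. The letter $C$ denotes absolute constants.

**Assumption 1.** $\max_i\mathbb E[(X^{(i)})^2]\le\sigma^2$ for some $0<\sigma<\infty$.

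The lower partial moment and its differential are

$$
L(z,\lambda):=\mathbb E(z-\lambda'X)_+,\qquad D(z,\kappa,\lambda):=L(z,\kappa)-L(z,\lambda).
$$

**Definition 1.** Portfolio $\kappa$ dominates $\lambda$ by SSD if $D(z,\kappa,\lambda)\le0$ for all $z\in\mathbb R$.

AST restrict $z$ to the closed convex hull of the supports of the returns. This is equivalent, since $D$ is constant on either side of that interval.

Let $\mathcal U$ be the class of nondecreasing, concave, 1-Lipschitz functions $u:\mathbb R\to\mathbb R$ with $u(0)=0$. It contains the ramps of Russell and Seo (1989),

$$
u_z(x):=\int_0^x\mathbb I\{a<z\}\,da,\qquad z\in[-\infty,\infty].
$$

For finite $z$ we have $u_z(x)=z_+-(z-x)_+$. Every $u\in\mathcal U$ is a mixture $\int u_z\,d\nu(z)$, where $\nu$ is the probability measure for which $\nu((a,\infty])$ is the right derivative of $u$ at $a$.

## 3 Sparse SSD Spanning

**Definition 2.** The spanning loss of $S$ and the optimal $q$-sparse loss are

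$$
\Delta(S):=\sup_{\lambda\in\Lambda}\min_{\kappa\in\Lambda_S}\sup_{z}D(z,\kappa,\lambda),\qquad \Delta_q:=\min_{1\le|S|\le q}\Delta(S).
$$

Sparse spanning in the sense of Definition 3 of AST holds exactly when $\Delta_q=0$.

It is useful to view a set of assets as a vector of position limits. For $y\in[0,1]^p$ with $\sum_iy_i\ge1$, put

$$
V_u(y):=\max\{\mathbb Eu(\lambda'X):\lambda\in\Lambda,\ \lambda_i\le y_i\text{ for all }i\},
$$

and identify $S$ with its indicator vector. The following representation is essentially that of Arvanitis et al. (2019).

**Lemma 1.** *Under Assumption 1, $\Delta(S)=\sup_{u\in\mathcal U}[V_u([p])-V_u(S)]$.*

We define $\Delta(y)$ by the same formula and set

$$
\Delta_q^*:=\inf\Big\{\Delta(y):1\le\sum_iy_i\le q\Big\}\le\Delta_q.
$$

This benchmark is harder to match than $\Delta_q$, since it may spread small positions over all $p$ assets.

The estimation theory of AST concerns the different functionals

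$$
\mathcal J(z):=\min_{\Lambda}L(z,\lambda),\qquad \mathcal K_q(z):=\min_{|S|\le q}\min_{\Lambda_S}L(z,\lambda),\qquad M_q:=\sup_z[\mathcal K_q(z)-\mathcal J(z)].
$$

Lemma 1 gives $M_q\le\Delta_q$, and Lemma 3 of AST asserts equality. Their Theorem 2 asserts that the empirical lower partial moment reached by $q\ln T$ steps of FSS converges to $\mathcal K_q(z)$. We read FSS as in Elenberg et al. (2018): each step adds the most useful asset and re-optimizes over all selected assets.

**Proposition 1.**

*(a) For every $p\ge2$ there are bounded returns with $M_1=0$ and $\Delta_{p-1}>0$.*

*(b) There are i.i.d. returns satisfying the hypotheses of Theorem 2 of AST for which, with $q=1$ and $z=2$, the FSS value lies below $\mathcal K_1(2)$ by a fixed positive amount with probability tending to one.*

We therefore take $\Delta_q$ as the target and seek a one-sided bound. Our main theorem also gives valid statements about $\mathcal K_q$ and $M_q$.

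## 4 Sparse Optimization: Algorithm and Statistical Guarantees

We first discretize $\mathcal U$. Fix an integer $m\ge2$ and put $\varepsilon:=m^{-2}$. For a function $w$, define the smoothed version

$$
w^\varepsilon(x):=\frac1{2\varepsilon}\int_{-\varepsilon}^{\varepsilon}[w(x+t)-w(t)]\,dt.
$$

Let $\mathcal V$ consist of all $w^\varepsilon$ for which $w$ is a minimum of at most $6m$ affine functions with slopes in $\{0,\varepsilon,\dots,1\}$ and intercepts in $\{0,\varepsilon,\dots,1/\varepsilon\}$. Put $N:=|\mathcal V|$.

**Lemma 2.** *We have $\mathcal V\subset\mathcal U$ and $\ln(2N)\le Cm\ln m$. Each $v\in\mathcal V$ has a $(2\varepsilon)^{-1}$-Lipschitz derivative. For each $u\in\mathcal U$, some $v\in\mathcal V$ satisfies $|u(x)-v(x)|\le4\varepsilon(1+x^2)$ for all $x$.*

Write $V_u(y;\mathbb Q)$ for the value computed under a law $\mathbb Q$.

**Algorithm 1.** Inputs: observations $X_1,\dots,X_T$, the integer $m$, a level $\tau>0$, and the number of steps $r$.

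a. Clip every coordinate of $X_t$ to $[-\tau,\tau]$, obtaining $Y_t$. Put $\hat s^2:=\max_iT^{-1}\sum_t(Y_t^{(i)})^2$, and let $\mathbb Q$ be the empirical law of $Y_t/\hat s$.

b. With $\eta:=\varepsilon^{-1}\ln(2N)$, define
$$
g_v(y):=V_v([p];\mathbb Q)-V_v(y;\mathbb Q),\qquad \Phi(S):=\frac1\eta\ln\sum_{v\in\mathcal V}e^{\eta g_v(S)}.
$$

c. Start from $S_0=\emptyset$. For $k=1,\dots,r$, form $S_k$ by adding an asset $j\notin S_{k-1}$ that minimizes $\Phi(S_{k-1}\cup\{j\})$. If none remains, keep $S_k=[p]$.

d. Return $S_r$ and $\hat\Delta_r:=\hat s\max_vg_v(S_r)$.

If $\hat s=0$, the algorithm selects assets arbitrarily and reports zero loss. The next lemma takes the place of RSC.

**Lemma 3.** *Let $\mathbb Q$ be any law whose coordinates have second moments at most one. If $1\le\sum_iy_i\le q$ and $r\ge q/\varepsilon^2$, then steps b and c give*

$$
\max_vg_v(S_r)\le\max_vg_v(y)+C\varepsilon.
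$$

*The same holds if $\mathcal V$ is replaced by any family of at most $N$ members of $\mathcal U$ with $(2\varepsilon)^{-1}$-Lipschitz derivatives.*

We next control the sampling error.

**Assumption 2.** The process $(X_t)$ is strictly stationary, with the marginal law of $X$ and $\beta$-mixing coefficients $(\beta_b)$. The number $\rho>0$ satisfies

$$
\rho^2\ge\min_{1\le b\le T}\Big\{\frac{b\ln(2p)}T+\beta_b\Big\}.
$$

For independent observations we may take $\rho^2=\ln(2p)/T$. Geometric mixing multiplies this by a factor of order $\ln(T/\ln p)$. If $\beta_b\to0$ uniformly in $p$, at any speed, then $\ln p=o(T)$ allows $\rho\to0$. Define

$$
R_T:=\sup_{u\in\mathcal U,\,\lambda\in\Lambda}\Big|\frac1T\sum_{t=1}^Tu(\lambda'Y_t)-\mathbb Eu(\lambda'X)\Big|.
$$

**Theorem 1.** *Under Assumptions 1 and 2, with $\tau=\sigma/\rho$, we have $\mathbb ER_T\le C\sigma\rho$ and $\mathbb E\hat s^2\le5\sigma^2$.*

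For one Lipschitz utility and bounded i.i.d. data this rate is standard; see Rokhlin (2020) for a portfolio version. Since $\sigma$ and $\rho$ need only be upper bounds, misjudging $\tau$ by a constant factor affects only constants. We can now state the main result.

**Theorem 2.** *Under Assumption 1, the following hold for every sample.*

*(a) For all $q\ge1$ and $r\ge q/\varepsilon^2$,*
$$
\max\{\Delta(S_r),\hat\Delta_r\}\le\Delta_q^*+C\hat s\varepsilon+4R_T.
$$

*(b) For all $r\ge1$, $|\hat\Delta_r-\Delta(S_r)|\le16\hat s\varepsilon+2R_T$.*

*(c) Run the algorithm with the single smoothed ramp $(u_{z/\hat s})^\varepsilon$ in place of $\mathcal V$. Let $\hat{\mathcal K}_r(z)$ be the minimum of $T^{-1}\sum_t(z-\lambda'Y_t)_+$ over portfolios of the selected assets. For $r\ge1/\varepsilon^2$,*
$$
\sup_z|\hat{\mathcal K}_r(z)-\mathcal J(z)|\le C\hat s\varepsilon+R_T.
$$

*(d) The values of $\mathcal K_q(z)$, $M_q$ and $\Delta_q$ under the empirical law of $(Y_t)$ are within $2R_T$ of their population values, for all $q$ and $z$.*

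*In particular, suppose that Assumption 2 also holds, $\tau=\sigma/\rho$, $r\ge16q$ and $m=\lfloor(r/q)^{1/4}\rfloor$. Then (1) holds, even with $\Delta_q^*$ in place of $\Delta_q$.*

Consider the budget $r=\lceil q\ln T\rceil$ of AST. Parts (a) and (b) give one set that is as good as the best $q$ assets, together with an estimate of its loss. Both errors are $O_p((\ln T)^{-1/2}+\rho)$. Under sparse spanning, the true and estimated losses tend to zero at this rate.

Part (c) identifies the limit of the threshold-by-threshold search. Since $\mathcal J\le\mathcal K_q$, it contains the upper half of the claim of AST. Part (d) recovers their two-sided conclusion, with a rate, when exhaustive search replaces FSS.

Neither term in the bound can be reduced in order, in the following sense.

**Theorem 3.**

*(a) Let $n:=p-1\ge2$ and $\theta:=\frac12\min\{1,\sqrt{\ln n/T}\}$, and consider i.i.d. returns in $[-1,1]^p$. For every rule selecting a set $\hat S$ of at most $n^{3/4}/4$ assets, there is a law with $\Delta_2=0$ and $\mathbb E\Delta(\hat S)\ge\theta/2$. Every estimator of $M_1$, or of $\Delta_1$, has mean absolute error at least $\theta/12$ under some law.*

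*(b) For all integers $q\ge1$ and $r\ge q^5$, there are returns bounded by 2 in absolute value with $\Delta_q^*=0$ and $\Delta_r\ge\frac1{16}\sqrt{q/r}$.*

Thus $\ln p=o(T)$ is necessary for uniform consistency, and a $\sqrt T$ rate cannot hold uniformly when $p\to\infty$. Part (b) applies to every selection method, even one that knows the law of $X$.

## 5 Numerical Implementation and Its Limits

Algorithm 1 solves at most $N(rp+1)$ concave, piecewise quadratic programs over a simplex. Polynomial precision suffices, because the proof of Lemma 3 uses only decreases of $\Phi$ of order at least $\varepsilon^3/q$. For $r=\lceil q\ln T\rceil$, Lemma 2 gives $N=T^{o(1)}$. The cost is then polynomial in $p$ and $T$, with an exponent that does not depend on $q$. For general $\varepsilon$, it carries the factor $N=\exp(O(\varepsilon^{-1/2}\ln(1/\varepsilon)))$.

Our lower bounds on computation are conditional on the following hypothesis.

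**Hypothesis (H).** There are $\gamma,c_0\in(0,1)$ with this property. Given a multigraph with $n$ edges and a number $a\in[0,1]$, no randomized algorithm running in time $O(2^{c_0n})$ distinguishes a maximum cut of at least $(a+\gamma)n$ from one of at most $an$.

It follows from the randomized Gap Exponential Time Hypothesis, or Gap-ETH (Dinur (2016), Manurangsi and Raghavendra (2017)), through the linear-size reduction to Max-Cut (Papadimitriou and Yannakakis (1991)).

**Proposition 2.** *Assume (H), and fix $K\ge1$ and a function $f$.*

*(a) No estimator computable in time $f(q)(pT)^K$ is consistent for $\mathcal K_q(0)$, for every fixed $q$, along all sequences of i.i.d. models in $[-1,1]^p$ with $\ln p=o(\sqrt T)$.*

*(b) Suppose the input is $q$, an accuracy $\varepsilon$, and a law given by $T$ equally likely vectors in $[-2,2]^p$. No algorithm running in time $\exp(o(\varepsilon^{-1/2}))(pT)^K$ always returns a set $S$ and a number $\bar\Delta$ with*
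$$
|S|\le Kq\varepsilon^{-K},\qquad\Delta(S)\le\bar\Delta\le\Delta_q+\varepsilon.
$$

Part (a) covers variants of FSS that stop at $q$ assets, or that search for the best $q$ among $q\ln T$ selected assets. The task in part (b) is solved by Algorithm 1, run without clipping on the given law at accuracy $\varepsilon/C$. The exponent $1/2$ in its cost is therefore optimal under (H).

## 6 Concluding Remarks

Greedy selection can serve all risk-averse investors with one small set of assets, without curvature conditions and up to the largest possible dimension $\ln p=o(T)$.

Several questions remain. We prove that $\sqrt{q/r}$ is optimal against $\Delta_q^*$, but not that it is optimal for fast algorithms against $\Delta_q$. Under geometric mixing, our upper and lower sampling bounds differ by a factor $\sqrt{\ln(T/\ln p)}$. We derive no limiting distribution. The constants are not optimized, and we have not tested the procedure on market data.

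## Appendix: Proofs

Several examples use a *cell economy*. Cell $k$ is drawn with probability $\pi_k$, and then $X=c_k\mathbf 1+\xi B_k$. Here $B_k$ is a bounded random vector and $\xi$ is an independent fair sign. The intervals with centers $c_k$ and radii $\operatorname{ess\,sup}\|B_k\|_\infty$ have disjoint interiors. Averaging over $\xi$ gives

$$
L(z,\lambda)=\sum_k\pi_k\Big[(z-c_k)_++\tfrac12\mathbb E\big(|\lambda'B_k|-|z-c_k|\big)_+\Big].\tag{2}
$$

At any $z$, at most one summand depends on $\lambda$. In particular,

$$
D(c_k,\kappa,\lambda)=\frac{\pi_k}2\big(\mathbb E|\kappa'B_k|-\mathbb E|\lambda'B_k|\big).\tag{3}
$$

### Proof of Lemma 1

We have $D(z,\kappa,\lambda)=\mathbb E[u_z(\lambda'X)-u_z(\kappa'X)]$. Since $|u_z(x)|\le|x|$, dominated convergence covers $z=\pm\infty$. The mixture representation then gives

$$
\sup_zD(z,\kappa,\lambda)=\sup_{u\in\mathcal U}\mathbb E[u(\lambda'X)-u(\kappa'X)].
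$$

The expectation is affine in $u$ on the convex set $\mathcal U$. It is convex and continuous in $\kappa$ on the compact convex set $\Lambda_S$. Under these conditions the minimax theorem of Fan (1953) exchanges $\min_\kappa$ and $\sup_u$. Taking the supremum over $\lambda$ finishes the proof. ∎

### Proof of Proposition 1

For (a), take $p$ equally likely cells with $c_k=k/p$ and $B_k^{(i)}=\mathbb I\{i\ne k\}/(2p)$. By (2), asset $k$ minimizes $L(z,\cdot)$ for $z$ in cell $k$, and all portfolios tie outside the cells. Hence $M_1=0$. If $k\notin S$, then (3) gives $D(c_k,\kappa,e_k)=1/(4p^2)$ for all $\kappa\in\Lambda_S$, where $e_k$ is the $k$th unit vector. Hence $\Delta_{p-1}>0$.

For (b), let $X^{(i)}=G_i/\lceil i/2\rceil$, where the $G_i$ are independent with density $xe^{-x}$ on $[0,\infty)$. This sequence is almost surely bounded. Independent observations of it satisfy the support, moment and mixing conditions of AST.

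For each $p$, the joint density $f$ is continuous, and the Hessian of $L(z,\cdot)$ at $\kappa$ is the surface integral

$$
\|\kappa\|_2^{-1}\int_{\kappa'x=z}xx'f(x).
$$

It is continuous in $(z,\kappa)\in(0,\infty)\times\Lambda$. It is positive definite because $f>0$ on a relatively open part of a hyperplane that misses the origin. Its least eigenvalue over $[1/p,p]\times\Lambda$ is thus some $\mu_p>0$. If $p\to\infty$ slowly enough, then $\mu_p\ln T\to\infty$ and $\ln p=o(\sqrt T)$. The first property gives their RSC assumption.

Now $\mathcal K_1(2)=\mathbb E(2-G_1)_+$, and each asset $i\ge3$ has $L(2,e_i)\ge\mathbb E(2-G_1/2)_+>\mathcal K_1(2)$. By Hoeffding's inequality and a union bound, FSS first selects asset 1 or 2 with probability tending to one. From the second step on, its value is then at most the empirical lower partial moment of $(e_1+e_2)/2$. This converges to $\mathbb E(2-(G_1+G_2)/2)_+$. The limit is strictly below $\mathcal K_1(2)$ by Jensen's inequality, since $\mathbb P(G_1<2<G_2)>0$. ∎

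### Proof of Lemma 2

Minima and averaging preserve monotonicity, concavity and the Lipschitz bound, so $\mathcal V\subset\mathcal U$. The derivative of $w^\varepsilon$ is $[w(x+\varepsilon)-w(x-\varepsilon)]/(2\varepsilon)$, which is $(2\varepsilon)^{-1}$-Lipschitz because $0\le w'\le1$. Counting gives $N\le[(m^2+1)(m^4+1)]^{6m}$.

Fix $u\in\mathcal U$, with right derivative $u'$. The function $\arctan x-u'(x)$ is a sum of two nondecreasing functions and varies by at most $\pi+1$. We can therefore cut $[-1/\varepsilon,1/\varepsilon]$ into at most $(\pi+1)m+2\le6m$ intervals, with a cut at zero, inside each of which both $\arctan$ and $u'$ vary by at most $1/m$.

On each interval, take the tangent to $u$ at the endpoint $x_0$ nearer to zero, using the one-sided slope from inside the interval. This line lies above $u$ everywhere. On its own interval it exceeds $u$ by at most

$$
\frac{|x-x_0|}m\le\frac{(1+x^2)\,|\arctan x-\arctan x_0|}m\le\varepsilon(1+x^2).
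$$

Its slope lies in $[0,1]$ and its intercept in $[0,|x_0|]$. Round both down to multiples of $\varepsilon$, and let $w$ be the minimum of the rounded lines. Then $w(0)=0$.

Rounding moves each line by at most $\varepsilon(1+|x|)\le2\varepsilon(1+x^2)$. Hence $|w-u|\le3\varepsilon(1+x^2)$ for $|x|\le1/\varepsilon$. For larger $|x|$, both $w(x)$ and $u(x)$ lie between $0$ and $x$, so $|w-u|\le|x|\le\varepsilon x^2$. Finally, $|w^\varepsilon-w|\le\varepsilon$. ∎

### Proof of Lemma 3

We (i) bound the gain of each utility from one more asset, (ii) turn these gains into a decrease of $\Phi$, and (iii) solve the resulting recursion. Expectations are under $\mathbb Q$. We may assume $r<p$, since $g_v([p])=0$. Put $\delta:=\max_vg_v(y)$, and let $\kappa^v\le y$ attain $V_v(y;\mathbb Q)$.

For (i), fix $S=S_k$ with $1\le k<r$, and let $\lambda^v$ attain $V_v(S;\mathbb Q)$. Write $W_v:=(\lambda^v)'X$ and

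$$
d_{vj}:=\mathbb E\big[v'(W_v)(X^{(j)}-W_v)\big].
$$

Since $\mathbb E(X^{(j)}-W_v)^2\le4$, we have $|d_{vj}|\le2$. Concavity gives

$$
\sum_j\kappa_j^vd_{vj}\ge V_v(y;\mathbb Q)-V_v(S;\mathbb Q)\ge g_v(S)-\delta.\tag{4}
$$

Let $0<\alpha\le1/(2\eta)<1$. Apply the inequality $v(x+h)\ge v(x)+v'(x)h-h^2/(4\varepsilon)$ to the portfolio $(1-\alpha)\lambda^v+\alpha e_j$. As adding an asset cannot increase $g_v$, we obtain for every $j\in[p]$

$$
g_v(S)-g_v(S\cup\{j\})\ge a_{vj}:=(\alpha d_{vj}-\alpha^2/\varepsilon)_+,\qquad0\le\eta a_{vj}\le1.
$$

For (ii), the weights $\omega_v:=\exp(\eta[g_v(S)-\Phi(S)])$ sum to one. Their entropy is at most $\ln N$, so

$$
\sum_v\omega_vg_v(S)\ge\Phi(S)-\varepsilon.\tag{5}
$$

Since $e^{-x}\le1-x/2$ on $[0,1]$,

$$
\Phi(S)-\Phi(S\cup\{j\})\ge-\frac1\eta\ln\sum_v\omega_ve^{-\eta a_{vj}}\ge\frac12\sum_v\omega_va_{vj}.
$$

The greedy decrease is nonnegative and at least as large as the left side for every $j$. Multiply by $y_j$ and sum over $j$, using $y_j\ge\kappa_j^v$ and $a_{vj}\ge0$. With $x_k:=\Phi(S_k)-\delta-\varepsilon$, (4) and (5) give

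$$
q(x_k-x_{k+1})\ge\frac12\sum_v\omega_v\sum_j\kappa_j^va_{vj}\ge\frac12\Big(\alpha x_k-\frac{\alpha^2}\varepsilon\Big).\tag{6}
$$

For (iii), note that $x_k$ is nonincreasing and $x_1\le\max_vg_v(S_1)\le2$. Also $\max_vg_v(S_r)\le\delta+\varepsilon+x_r$. It suffices to show $x_r\le C\varepsilon$, so suppose $x_r=A\varepsilon$ with $A\ge1$.

Choosing $\alpha=\alpha_k:=\min\{1/(2\eta),\varepsilon x_k/2\}$ in (6) gives $x_k-x_{k+1}\ge\alpha_kx_k/(4q)$. The function $\psi(x):=2\eta\ln x-2/(\varepsilon x)$ is concave, and $\psi'(x_k)\ge1/(\alpha_kx_k)$. Therefore

$$
\psi(x_k)-\psi(x_{k+1})\ge\psi'(x_k)(x_k-x_{k+1})\ge\frac1{4q}.
$$

Summing over $k$ and using $r-1\ge q/(2\varepsilon^2)$,

$$
\frac1{8\varepsilon^2}\le2\eta\ln\frac2{A\varepsilon}+\frac2{A\varepsilon^2}.
$$

Lemma 2 gives $\eta\le Cm^3\ln m\le C\varepsilon^{-7/4}$. Together with $\ln x\le4x^{1/4}$, this yields $1/8\le CA^{-1/4}+2/A$. Hence $A$ is bounded by an absolute constant. ∎

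### Proof of Theorem 1

We (i) treat independent clipped observations by Gaussian comparison, (ii) remove independence by coupling, and (iii) bound the clipping bias. Put $\ell:=\ln(2p)$.

For (i), let $Y_1,\dots,Y_n$ be i.i.d. clipped returns, and put $s^2:=\max_in^{-1}\sum_t(Y_t^{(i)})^2$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\exp(ns^2/\tau^2)\le p\exp(2n\sigma^2/\tau^2)$. Jensen's inequality gives

$$
\mathbb Es^2\le2\sigma^2+\tau^2\ell/n.\tag{7}
$$

Let $Z_n$ be the supremum over $\mathcal U\times\Lambda$ of $|n^{-1}\sum_tu(\lambda'Y_t)-\mathbb Eu(\lambda'Y_1)|$. By the mixture representation it suffices to consider ramps, which include the zero function $u_{-\infty}$. Symmetrization with independent standard normal multipliers $\zeta_t$ gives

$$
\mathbb EZ_n\le\frac C{\sqrt n}\,\mathbb E\sup_{z,\lambda}G(z,\lambda),\qquad G(z,\lambda):=\frac1{\sqrt n}\sum_t\zeta_tu_z(\lambda'Y_t).
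$$

Condition on the data. Put $F_t:=\|Y_t\|_\infty$, let $c_t(z)$ be $z$ clipped to $[-F_t,F_t]$, and define

$$
H(z):=\frac1n\sum_tc_t(z)|c_t(z)|\in[-ps^2,ps^2].
$$

For $|x|\le F_t$ we have $|u_z(x)-u_{\tilde z}(x)|\le\min\{|x|,|c_t(z)-c_t(\tilde z)|\}$. Moreover, $(a-b)^2\le2(a|a|-b|b|)$ for $a\ge b$. Changing first $\lambda$ and then $z$, we find

$$
\mathbb E_\zeta[G(z,\lambda)-G(\tilde z,\tilde\lambda)]^2\le\frac2n\sum_t[(\lambda-\tilde\lambda)'Y_t]^2+4\min\{s^2,|H(z)-H(\tilde z)|\}.
$$

Let $W$ be an independent two-sided Brownian motion. The right side is exactly the increment variance of

$$
\tilde G(z,\lambda):=\sqrt{\frac2n}\sum_t\zeta_t\lambda'Y_t+\sqrt2\,\big[W(H(z)+s^2)-W(H(z))\big].
$$

The Sudakov–Fernique inequality states that, of two centered Gaussian processes, the one with larger increment variances has the larger expected supremum (Vershynin (2018), Theorem 7.2.11). It thus suffices to bound the supremum of $\tilde G$.

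The first term is maximized at a vertex of $\Lambda$, so its expected supremum is at most $Cs\sqrt\ell$. For the second, cover $[-ps^2,(p+1)s^2]$ by $2p+1$ intervals of length $s^2$. The bracket is at most twice the largest oscillation of $W$ on these intervals. By the reflection principle, each oscillation exceeds $x$ with probability at most $4e^{-x^2/(8s^2)}$. A union bound again gives $Cs\sqrt\ell$. Hence

$$
\mathbb EZ_n\le C\sqrt{\ell/n}\;\mathbb Es.\tag{8}
$$

For (ii), let $b$ attain the minimum in Assumption 2, and split the dates into residue classes modulo $b$. Each class has size $n\ge T/(2b)$, so $\ell/n\le2\rho^2$.

The lemma of Berbee (1979) states that, given a $\sigma$-field $\mathcal A$, a random vector $Y$ and an independent uniform variable, one can construct a copy $Y^*$ of $Y$ that is independent of $\mathcal A$ and has $\mathbb P(Y^*\ne Y)=\beta(\mathcal A,\sigma(Y))$. Apply it successively within a class, with $\mathcal A$ generated by the earlier observations and uniform variables of that class. This gives i.i.d. copies, each differing from its original with probability at most $\beta_b\le\rho^2$.

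For the copies, (7) and (8) yield $\mathbb Es^2\le4\sigma^2$ and $\mathbb EZ_n\le C\sigma\rho$. Since $|u(\lambda'Y_t)|\le\tau$, returning to the originals adds at most $2\tau\beta_b\le2\sigma\rho$ to $\mathbb EZ_n$. It adds at most $\tau^2\beta_b\le\sigma^2$ to $\mathbb Es^2$. Both full-sample quantities are bounded by the weighted averages of those of the classes.

For (iii), the Lipschitz property gives

$$
|\mathbb Eu(\lambda'X)-\mathbb Eu(\lambda'Y_1)|\le\max_i\mathbb E(|X^{(i)}|-\tau)_+\le\sigma^2/\tau=\sigma\rho.\qquad∎
$$

### Proof of Theorem 2

Let $\tilde\Delta(y)$ be the loss under the empirical law of $(Y_t)$. The definition of $R_T$ gives

$$
|\tilde\Delta(y)-\Delta(y)|\le2R_T\quad\text{for all }y.\tag{9}
$$

It also shows that the empirical lower partial moment is within $R_T$ of $L(z,\lambda)$, uniformly in $(z,\lambda)$. These two facts prove (d). They also prove (a)–(c) when $\hat s=0$, because all portfolios then tie empirically.

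Let $\hat s>0$. The map $u\mapsto u(\hat s\,\cdot)/\hat s$ is a bijection of $\mathcal U$, so $\tilde\Delta(y)$ is $\hat s$ times the loss under $\mathbb Q$. Every portfolio has second moment at most one under $\mathbb Q$. By Lemma 2, replacing $u$ by its approximant changes each expected utility by at most $8\varepsilon$. Thus

$$
\tilde\Delta(y)-16\hat s\varepsilon\le\hat s\max_vg_v(y)\le\tilde\Delta(y).\tag{10}
$$

Taking $y=S_r$ in (9) and (10) proves (b).

For $1\le\sum_iy_i\le q$, Lemma 3 with (9) and (10) gives $\hat\Delta_r\le\Delta(y)+C\hat s\varepsilon+2R_T$. Taking the infimum over $y$ and using (b) proves (a).

For (c), apply Lemma 3 to the single smoothed ramp $v$, with $q=1$ and $y$ equal to an optimal portfolio for $v$ under $\mathbb Q$. Then $g_v(y)=0$, so $g_v(S_r)\le C\varepsilon$. Smoothing changes the ramp by at most $\varepsilon$. Hence $\hat{\mathcal K}_r(z)$ is within $C\hat s\varepsilon$ of the empirical minimum over $\Lambda$, which is within $R_T$ of $\mathcal J(z)$.

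Finally, $m=\lfloor(r/q)^{1/4}\rfloor$ gives $r\ge q/\varepsilon^2$ and $\varepsilon\le4\sqrt{q/r}$. Part (a) and Theorem 1 then imply (1) with $\Delta_q^*$. ∎

### Proof of Theorem 3

For (a), we use the standard device of hiding one biased coordinate. Asset $0$ returns zero, and assets $1,\dots,n$ return independent signs. Under $\mathbb P_0$ all signs are fair. Under $\mathbb P_j$, sign $j$ has mean $\theta$ and the others are fair. The sample likelihood ratios $L_j:=d\mathbb P_j/d\mathbb P_0$ are independent under $\mathbb P_0$, and

$$
\mathbb E_0L_j^2=(1+\theta^2)^T\le n^{1/4}.
$$

Under $\mathbb P_j$, moving weight from the fair assets to asset $0$ cannot lower a concave utility, by conditional Jensen's inequality. Hence $\Delta_2=0$. If $j\notin S$, the linear utility shows that $\Delta(S)\ge\theta$. Some $j\ge1$ has $\mathbb P_0(j\in\hat S)\le n^{-1/4}/4$. The Cauchy–Schwarz inequality then gives $\mathbb P_j(j\in\hat S)\le1/2$, which proves the first claim.

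Under $\mathbb P_0$ we have $M_1=\Delta_1=0$. Under $\mathbb P_j$, the portfolio $\frac23e_0+\frac13e_j$ has expected utility $\theta/3$ for $u_{1/3}$. Asset $0$ has utility zero, and each other asset has at most $(1+\theta)/6-(1-\theta)/2\le0$. Hence $\Delta_1\ge M_1\ge\theta/3$.

The mixture $\bar{\mathbb P}:=n^{-1}\sum_{j\ge1}\mathbb P_j$ has $\chi^2$-divergence at most $n^{-3/4}\le1$ from $\mathbb P_0$, hence total variation distance at most $1/2$. Any estimator $\hat M$ therefore satisfies

$$
\mathbb E_0|\hat M|+\bar{\mathbb E}(\theta/3-\hat M)_+\ge\theta/6.
$$

Its mean absolute error is thus at least $\theta/12$ under one of the $n+1$ laws.

For (b), take $q$ groups $G_1,\dots,G_q$ of $100r$ assets each, in a cell economy. Cell $0$ has probability $1/2$ and center $-1$, and $B_0$ has independent fair signs as coordinates. Cell $k\in[q]$ has probability $1/(2q)$, center $k/q$, and $B_k^{(i)}=\mathbb I\{i\notin G_k\}/(2q)$.

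The law is invariant under permutations within groups. By concavity, every utility has an optimal portfolio that is constant within groups. Such a portfolio obeys the limits $y_i=1/(100r)$, which sum to $q$. Hence $\Delta_q^*=0$.

If $|S|\le r$, some group $G_k$ contains at most $r/q$ members of $S$. Let $\lambda$ be uniform on $G_k$, and let $\kappa\in\Lambda_S$. If $\kappa$ puts weight at most $1/2$ on $G_k$, then (3) and $r\ge q^5$ give

$$
D(k/q,\kappa,\lambda)\ge\frac1{16q^2}\ge\frac1{16}\sqrt{q/r}.
$$

Otherwise $\|\kappa\|_2\ge\frac12\sqrt{q/r}$. Khintchine's inequality $\mathbb E|\kappa'B_0|\ge\|\kappa\|_2/\sqrt2$ (Szarek (1976)) and the bound $\mathbb E|\lambda'B_0|\le\|\lambda\|_2$ then give

$$
D(-1,\kappa,\lambda)\ge\frac14\Big(\frac1{2\sqrt2}-\frac1{10}\Big)\sqrt{q/r}\ge\frac1{16}\sqrt{q/r}.\qquad∎
$$

### Proof of Proposition 2

Both parts encode partial solutions as assets, a device used by Pătraşcu and Williams (2010) among others. Take a multigraph with $n$ edges and no isolated vertices, a large fixed integer $k$, and $n\ge k^2$. Split the vertices into $k$ parts of size at most $\lceil2n/k\rceil$.

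Group $G_g$ has one asset for each assignment $x$ of signs to part $g$. Extend $x$ by zero, and attach to that asset $i$ the vectors $h_i^\pm\in[-k,k]^n$ whose entry at the edge $(s,t)$ is $k(x_s\pm x_t)/2$. We extend all asset attributes linearly to portfolios.

A *selection* is a portfolio with weight $1/k$ on one asset from each group. It encodes a cut and has $h^\pm(\lambda)\in\{0,\pm1\}^n$. The norms $\|h^-(\lambda)\|_1$ and $\|h^+(\lambda)\|_1$ count the cut and uncut edges. With $G:=\bigcup_gG_g$, put

$$
b_g:=\mathbf 1_{G_g}-\mathbf 1_G/k,\qquad I(\lambda):=\sum_g|b_g'\lambda|.
$$

**Part (a).** Use the assets in $G$, with $X=\xi B$. The vector $B$ equals each $b_g$ with probability $1/(2k)$. For each edge $e$, it equals $(h^+_{ie})_i/k^2$ with probability $1/(2n)$. Then

$$
L(0,\lambda)=\frac{I(\lambda)}{4k}+\frac{\|h^+(\lambda)\|_1}{4nk^2}.
$$

Let $\mu$ be the smallest fraction of uncut edges. The best selection has value $\mu/(4k^2)$. A $k$-sparse portfolio that misses a group has $I\ge1/k$ and does no better. Any other $k$-sparse portfolio is at $\ell_1$-distance $I(\lambda)$ from the selection with the same support. It has $\|h^+(\lambda)\|_1/n\ge\mu-kI(\lambda)$, and again does no better. Hence $\mathcal K_k(0)=\mu/(4k^2)$.

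Draw $T=n^3$ observations, so that $\ln p=o(\sqrt T)$. An estimator consistent along all sequences would, for all large $n$, determine $\mu$ to within $\gamma/3$ with probability at least $0.9$. Its running time would be $2^{2Kn/k}n^{O(1)}$, which contradicts (H) for large $k$.

**Part (b).** We (i) build the economy, (ii) show that a small set nearly spans if all cuts are small, and (iii) show that otherwise a nearly spanning set reveals a large cut.

For (i), give each $i\in G$ the attributes $h_i:=h_i^-$ and $t_i:=a$. Add a set $A$ of further assets as follows. Split the edges into $k^2$ blocks of size at most $\lceil n/k^2\rceil$. For each block and each $w\in\{0,\pm1\}^n$ supported on it, create an asset with $h_i:=k^2w$ and $t_i:=\|h_i\|_1/n\le2$. The vectors $b_g$ vanish on $A$. Put $q:=|A|$.

Let $\phi_1,\dots,\phi_d$, with $d=2n+1$, list the attributes $h_e$ and $-h_e$ for all edges $e$, and $t$. Each is bounded by $k^2$ in absolute value. Put $\theta:=\gamma/(10k^3)$. Take $d$ equally likely cells with centers $c/d$, and let $2dB_c$ be uniform on the $k+1$ vectors

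$$
b_1,\dots,b_k,\qquad\frac{\theta(k^2\mathbf 1+\phi_c)}{2k^2}.
$$

The last vector has entries in $[0,\theta]$. This law has $T=2d(k+1)$ equally likely outcomes. With $\omega:=1/(4d^2(k+1))$, (3) becomes

$$
D(c/d,\kappa,\lambda)=\omega\Big[I(\kappa)-I(\lambda)+\frac{\theta}{2k^2}\big(\phi_c(\kappa)-\phi_c(\lambda)\big)\Big].\tag{11}
$$

Set $\varepsilon:=\omega k\theta^2$, which is of order $n^{-2}$.

Every portfolio $\lambda$ splits into three nonnegative parts: its part on $A$, a combination of selections within its support, and a remainder on $G$ of mass at most $k\max_g|b_g'\lambda|$. To see this, take from each group a mass equal to the smallest group weight, and couple these masses independently across groups.

For (ii), suppose that every cut has at most $an$ edges, and fix $\lambda$. If $|b_g'\lambda|\ge\theta$ for some $g$, then (2) shows that any asset of $A$ dominates $\lambda$. Otherwise the remainder has mass at most $k\theta$, and we move it to any asset of $A$. We replace each selection, with vector $h=w$ say, by the equal mixture of the $k^2$ assets of $A$ given by the restrictions of $w$ to the blocks. This mixture has $h=w$ and $t=\|w\|_1/n\le a$.

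The resulting $\kappa\in\Lambda_A$ has $b_g'\kappa=0$ for all $g$, and $\phi_c(\kappa)\le\phi_c(\lambda)+2k^3\theta$ for all $c$. By (2), $\sup_zD(z,\kappa,\lambda)\le\omega k\theta^2=\varepsilon$. Thus $\Delta_q\le\varepsilon$, and the algorithm returns $\bar\Delta\le2\varepsilon$.

For (iii), suppose that a selection $\lambda$ cuts at least $(a+\gamma)n$ edges, and that $\bar\Delta\le2\varepsilon$. Since $\Delta(S)\le2\varepsilon$ and $I(\lambda)=0$, (11) provides $\kappa\in\Lambda_S$ with

$$
I(\kappa)+\frac\theta{2k^2}\big(\phi_c(\kappa)-\phi_c(\lambda)\big)\le2k\theta^2\quad\text{for all }c.
$$

Adding the inequalities for $h_e$ and $-h_e$ gives $I(\kappa)\le2k\theta^2\le\theta$. We also get $\phi_c(\kappa)\le\phi_c(\lambda)+4k^3\theta$. The sublinear function $\chi:=\|h(\cdot)\|_1/n-t(\cdot)$ therefore satisfies

$$
\chi(\kappa)\ge\gamma-8k^3\theta=2k^3\theta.
$$

Now $\chi$ is zero on each asset of $A$ and at most $k$ on each asset of $G$. If no selection within $S$ cut more than $an$ edges, the splitting of $\kappa$ would give $\chi(\kappa)\le k^2\theta$, a contradiction.

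Consequently, the maximum cut is large exactly when $\bar\Delta>2\varepsilon$ or some selection within $S$ cuts more than $an$ edges. We have $q=O(3^{n/k^2})$ and $p=O(2^{2n/k})$. Running the algorithm and checking at most $|S|^k$ selections takes time $2^{o(n)}(2^{2Kn/k}+3^{n/k})$. This contradicts (H) for large $k$. ∎
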